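\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=30mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rk}{\mathrm{rk}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\Yil}{Y{\i}ld{\i}r{\i}m}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Aut}{Aut}

\title{A grid of squares for the copositive cone over a symmetric cone and a matching lower bound on the number of constraint orbits}
\author{Claude}
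\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Nishijima and Nakata (2024) approximate the copositive (COP) cone over a symmetric cone by imposing inequalities, indexed by a uniform grid of eigenvalues, on all Jordan frames.
Each grid point contributes one orbit of linear inequalities under a group of Jordan automorphisms.
For quadratic forms over the product of a nonnegative orthant and one second-order cone, each such orbit is one semidefinite constraint.
We study how many orbits are needed.
First, we show that it suffices to keep the points of the grid with denominator $N$ whose numerators, with at most one exception, are perfect squares.
This gives an outer-approximation hierarchy for forms of any fixed degree $m\ge2$ and an inner-approximation hierarchy for quadratic forms.
Their error, relative to the range of the form, is $O(1/N)$ uniformly over all symmetric cones.
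Second, we prove that, for every symmetric cone, any system of orbits of linear inequalities with error at most $c_0/N$ has at least as many orbits as this grid, where $c_0>0$ is an absolute constant.
For irreducible cones of rank at least $1/\eps$, the least number of orbits with error $\eps$ is $\exp\Theta(\eps^{-1/3})$, whereas the uniform grids use $\exp\Omega(\eps^{-1/2})$.
Finally, testing only elements with at most $k$ distinct nonzero eigenvalues has worst-case error $\Theta(k^{-3})$ when the rank is at least $2k$.
The lower bounds do not apply to general semidefinite lifts.
\end{abstract}

\section{Introduction}\label{sec:intro}
A form on a Euclidean Jordan algebra is copositive (COP) if it is nonnegative on the associated symmetric cone.
The cone of such forms encodes hard optimization problems.
Even for quadratic forms, it has no semidefinite representation once the rank of the algebra is at least five~\cite{Nishijima2026}.
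It is therefore usually replaced by an approximation, and one would like to know how small an approximation of a given accuracy can be.

Nishijima and Nakata~\cite{NN2024} observed that a form is COP if and only if its restriction to every Jordan frame is COP in the usual sense.
They inserted the polyhedral hierarchies of de Klerk and Pasechnik~\cite{dP2002} and \Yil~\cite{Yildirim2012} into this characterization, and called the results the dP-type inner- and \Yil-type outer-approximation hierarchies.
The constraints of both are indexed by uniform grids in the simplex of eigenvalues.
One constraint consists of a linear inequality together with its images under a group of automorphisms; we call it an \emph{orbit}.
For quadratic forms over the product of a nonnegative orthant and one second-order cone, they converted each orbit into a semidefinite constraint.
They then removed duplicated constraints to obtain a concise expression, which was markedly faster in their experiments.

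Much is known about the accuracy of the uniform grid on the simplex.
With denominator $N$, its error relative to the range of the objective is at most $1/N$ for quadratic forms~\cite{Bd2002,Nesterov2003} and $O(1/N)$ for forms of fixed degree~\cite{dLP2006}.
De Klerk et al.~\cite{dLSV2017} obtained the rate $O(1/N^2)$ with a constant depending on the instance, and Bomze et al.~\cite{BGY2014} studied the distance from a point to the grid.
Bundfuss and D\"ur~\cite{BD2009} replaced the grid by adaptive simplicial partitions.
We are not aware of earlier work that determines the number of orbits needed for a prescribed accuracy uniformly in the cone.

This study determines that number, for every symmetric cone, up to a constant factor in the accuracy.
First, we discard from the uniform grid every point with two or more numerators that are not perfect squares.
The remaining \emph{grid of squares} still has error $O(1/N)$, independently of the cone.
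It yields an outer-approximation hierarchy in every fixed degree $m\ge2$ and an inner-approximation hierarchy in degree two.

Second, we prove that no further saving of this kind is possible (Theorem~\ref{thm:main}).
Every cone that is described by orbits of linear inequalities and has error at most $c_0/N$ needs at least as many orbits as the grid of squares with denominator $N$.
The constant $c_0$ is absolute.
The competing inequalities need not come from a grid or from Jordan frames, and the competing cone need be neither an inner nor an outer approximation.
The group may be the full automorphism group of the algebra or the subgroup preserving each simple ideal.
The latter choice counts the constraints of the concise expression in~\cite{NN2024}.

We then compare the optimum with the existing hierarchies.
For an irreducible cone of rank at least $1/\eps$, error $\eps$ requires $\exp\Theta(\eps^{-1/3})$ orbits, whereas the dP- and \Yil-type hierarchies use $\exp\Omega(\eps^{-1/2})$.
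For quadratic forms over $\R_+^{n_1}\times\mathbb{L}^{n_2}$ with $n_1$ fixed, our inner-approximation hierarchy uses $O(\eps^{-(n_1+1)/2})$ semidefinite constraints, against $\Omega(\eps^{-(n_1+1)})$ for the dP-type one.
We also show that using the usual COP cone in $k$ variables in the characterization of~\cite{NN2024} costs an error of order exactly $k^{-3}$, provided that the rank is at least $2k$.

Several ingredients come from elsewhere.
Analyzing a grid by random rounding follows Nesterov~\cite{Nesterov2003}, and the rounding procedure is the pivotal or pipage method~\cite{AS2004,DT1998}.
The exponent $1/3$ for partitions into squares goes back to Hardy and Ramanujan~\cite{HR1918}.
The exponents $1/3$ and $1/2$ also occur in universal compression over unknown alphabets~\cite{ADO2012,OSZ2004}.
In that setting, Shamir~\cite{Shamir2006} used quadratically spaced grids and volume arguments for ordered probability vectors.
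Those works measure coding redundancy rather than the error in minimizing a form.

Sect.~\ref{sec:prelim} fixes the notation and the measures of accuracy and size.
Sect.~\ref{sec:grid} constructs the hierarchies, and Sect.~\ref{sec:lower} proves the lower bound.
Sect.~\ref{sec:compare} contains the comparisons, and Sect.~\ref{sec:conclusion} discusses limitations and open questions.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
The set $\N$ contains $0$.
The standard unit vectors are $e_i$, and $|z|$ is the sum of the entries of a nonnegative vector $z$.
We write $\eu$ for Euler's number, $\Ex$ for expectation, and $\mathbb{L}^n$ for the second-order cone in $\R^n$.
We use the standard estimates
\[
\binom{n}{k}\ge\Bigl(\frac nk\Bigr)^k,\qquad \sum_{0\le i\le t}\binom ni\le\Bigl(\frac{\eu n}{t}\Bigr)^t
\]
for integers $1\le k\le n$ and real $0<t\le n$.
A ball of radius $R$ in $\R^D$ has volume at most $(2\pi\eu R^2/D)^{D/2}$.

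\subsection{Euclidean Jordan algebra and its automorphisms}
We refer to~\cite{FK1994} for the following facts.
Let $\E$ be a Euclidean Jordan algebra of rank $\rk$, and let $\E_+$ be its cone of squares.
Every $x\in\E$ can be written as $\lambda\cdot c\coloneqq\sum_i\lambda_ic_i$, where $c=(c_1,\dots,c_{\rk})$ is a Jordan frame and the $\lambda_i$ are the eigenvalues of $x$.
Their sum is $\tr x$.
We use the inner product $\langle x,y\rangle=\tr(x\circ y)$, for which Jordan frames are orthonormal.
Put
\[
\Delta\coloneqq\{\lambda\in\R_+^{\rk}\mid|\lambda|=1\},\qquad \mathbb{B}\coloneqq\{x\in\E_+\mid\tr x=1\}.
\]
The elements of $\mathbb{B}$ are the points $\lambda\cdot c$ with $\lambda\in\Delta$.
They have norm at most $1$ and nonnegative inner products with each other.

\begin{theorem}[{Hoffman--Wielandt inequality; see~\cite{Baes2007}}]\label{thm:HW}
Let $\lambda(x)$ list the eigenvalues of $x$ in nonincreasing order.
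Then $\|\lambda(x)-\lambda(y)\|\le\|x-y\|$ for all $x,y\in\E$.
\end{theorem}

Throughout, we fix a decomposition
\begin{equation}\label{eq:decomp}
\E=\E_1^{q_1}\times\dots\times\E_J^{q_J},
\end{equation}
where $\E_j$ is simple of rank $p_j$ and $q_j\ge1$.
Different $\E_j$ are allowed to be isomorphic.
Let $G$ be the group generated by the automorphisms of the individual simple factors and, for each $j$, the permutations of the $q_j$ copies of $\E_j$.
It is compact and preserves eigenvalues and the inner product.
If the $\E_j$ are pairwise nonisomorphic, then $G=\Aut(\E)$.
If all $q_j=1$, then $G$ consists of the automorphisms preserving each simple ideal.

We index $\R^{\rk}$ by triples $(j,s,i)$ with $s\le q_j$ and $i\le p_j$.
The indices with fixed $(j,s)$ form a \emph{row} of \emph{class} $j$.
Let $\Gamma$ be the group of permutations of the indices that map each row onto a row of the same class.
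A Jordan frame is \emph{adapted} if its row $(j,s)$ is a Jordan frame of the $s$th copy of $\E_j$.
Every Jordan frame becomes adapted after reordering~\cite[Sect.~2.2]{NN2024}.
The automorphism group of a simple algebra acts transitively on its ordered Jordan frames~\cite[Theorem~IV.2.5]{FK1994}.
Hence $G$ acts transitively on adapted frames.

\subsection{Copositive cone and its approximations}
Fix $m\ge2$.
We identify symmetric tensors of order $m$ with the space $H^m(\E)$ of forms of degree $m$ on $\E$.
For $f\in H^m(\E)$, put
\[
f_{\min}\coloneqq\min_{\mathbb{B}}f,\qquad \osc f\coloneqq\max_{\mathbb{B}}f-\min_{\mathbb{B}}f .
\]
The COP cone is $\COP^m(\E_+)=\{f\mid f_{\min}\ge0\}$.
Let $T(x)\coloneqq(\tr x)^m$.

\begin{definition}\label{def:accurate}
Let $\eps>0$.
A cone $\mathcal K\subseteq H^m(\E)$ is \emph{$\eps$-accurate} if
\begin{enumerate}
\item[(A1)] $f_{\min}\ge\eps\osc f$ implies $f\in\mathcal K$, and
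\item[(A2)] $f\in\mathcal K$ implies $f_{\min}\ge-\eps\osc f$.
\end{enumerate}
\end{definition}

For such a cone, $\sup\{y\mid f-yT\in\mathcal K\}$ differs from $f_{\min}$ by at most $\eps\osc f$.
This is the measure of error used in~\cite{Bd2002,dLP2006}.
Outer approximations satisfy (A1) automatically, and inner approximations satisfy (A2).

\begin{definition}\label{def:orbits}
A cone $\mathcal K$ is \emph{described by $\nu$ orbits} if there are nonzero linear functionals $L_1,\dots,L_\nu$ on $H^m(\E)$ such that
\[
\mathcal K=\{f\mid L_t(f\circ g)\ge0\text{ for all $g\in G$ and $t=1,\dots,\nu$}\},
\]
where $f\circ g$ denotes composition.
We write $\nu^*(\eps)$ for the least number of orbits describing an $\eps$-accurate cone.
\end{definition}

\begin{example}\label{ex:soc}
Let $m=2$ and $\E_+=\R_+^{n_1}\times\mathbb{L}^{n_2}$ with $n_2\ge3$, and take all $q_j=1$.
Then $J=n_1+1$ and $\rk=n_1+2$, and $\Gamma$ exchanges the last two coordinates.
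Adapted frames depend affinely on a unit vector $v\in\R^{n_2-1}$.
Impose a linear inequality on the coefficients of $\lambda\mapsto f(\lambda\cdot c)$ for all adapted $c$.
The resulting orbit states that a polynomial of degree at most two in $v$ is nonnegative on the unit sphere.
By~\cite[Corollary~6]{SZ2003}, this is one semidefinite constraint of size $n_2$ with one scalar multiplier; see~\cite[Sect.~4]{NN2024}.
\end{example}

\section{Approximation hierarchies based on a grid of squares}\label{sec:grid}
For an integer $N\ge1$, define
\[
\delta_N\coloneqq\Bigl\{\frac\alpha N\Bigm|\alpha\in\N^{\rk},\ |\alpha|=N,\ \text{at most one $\alpha_i$ is not a perfect square}\Bigr\}.
\]
Let $\nu_N$ be the number of $\Gamma$-orbits in $\delta_N$.
Note that $\delta_N\subseteq\delta_{4N}$.

\subsection{Rounding to the grid}
Under the multinomial rounding that underlies the uniform grid, a numerator of size $z$ has variance about $z$.
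Gaps of order $\sqrt z$ between the allowed values are therefore affordable.
The next lemma makes this precise.

\begin{lemma}\label{lem:round}
Let $V\subseteq\N$ be an infinite set containing $0$, and let $z\in N\Delta$.
Put $l_i\coloneqq\max\{v\in V\mid v\le z_i\}$ and $u_i\coloneqq\min\{v\in V\mid v\ge z_i\}$.
There is a random $Z\in\N^{\rk}$ with $|Z|=N$, $\Ex Z=z$, and at most one entry outside $V$, which has the following property.
If a polynomial $P$ and a vector $h\in\R_+^{\rk}$ satisfy $(\partial_i-\partial_j)^2P\le2(h_i+h_j)$ on $N\Delta$ for all $i\ne j$, then
\[
\Ex P(Z)\le P(z)+\sum_ih_i(u_i-z_i)(z_i-l_i).
\]
Moreover, $(u_i-z_i)(z_i-l_i)\le(\sqrt{u_i}-\sqrt{l_i})^2z_i$.
\end{lemma}

\begin{proof}
We move randomly in the box $\prod_i[l_i,u_i]$, starting at $z$.
Call coordinate $i$ free if it lies strictly between $l_i$ and $u_i$.
Suppose that two coordinates $i$ and $j$ are free.
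The line through the current point in direction $e_i-e_j$ meets the box in a segment that has the current point in its relative interior.
Jump to one of its endpoints, with the probabilities that preserve the mean.
This reduces the number of free coordinates.
After fewer than $\rk$ steps, we reach a point $Z$ with at most one free coordinate.
That coordinate is also an integer because $|Z|=N$.

A step $\xi(e_i-e_j)$ has conditional mean zero.
By Taylor's theorem, it increases $P$ in conditional expectation by at most the conditional expectation of $(h_i+h_j)\xi^2$.
The increments of a martingale are orthogonal, so summing over the steps gives
\[
\Ex P(Z)\le P(z)+\sum_ih_i\,\Ex(Z_i-z_i)^2 .
\]
The inequality $\Ex(u_i-Z_i)(Z_i-l_i)\ge0$ is equivalent to $\Ex(Z_i-z_i)^2\le(u_i-z_i)(z_i-l_i)$.
Finally,
\[
(\sqrt{u_i}-\sqrt{l_i})^2z_i-(u_i-z_i)(z_i-l_i)=(z_i-\sqrt{u_il_i})^2\ge0.\qedhere
\]
\end{proof}

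Take $V$ to be the set of squares and rescale by $N$.
For each $\lambda\in\Delta$, we obtain a random $\mu\in\delta_N$ with $\Ex\mu=\lambda$ and
\begin{equation}\label{eq:round}
\Ex P(\mu)\le P(\lambda)+\frac1N\sum_ih_i\lambda_i
\end{equation}
whenever $h\ge0$ and $(\partial_i-\partial_j)^2P\le2(h_i+h_j)$ on $\Delta$.
If $P$ is a quadratic form that is nonnegative on $\Delta$, then
\[
\tfrac12(\partial_i-\partial_j)^2P=P(e_i-e_j)=2P(e_i)+2P(e_j)-P(e_i+e_j)\le2P(e_i)+2P(e_j).
\]
In this case we may take
\begin{equation}\label{eq:h}
h_i=2P(e_i),
\end{equation}
both in \eqref{eq:round} and in Lemma~\ref{lem:round}.

\subsection{Inner-approximation hierarchy}
In this subsection, $m=2$.
For $N\ge4$, let $\mathcal I_N$ be the closed convex cone of all $f\in H^2(\E)$ such that
\[
f(\mu\cdot c)\ge\frac3N\sum_i\mu_if(c_i)\quad\text{for all $\mu\in\delta_N$ and all Jordan frames $c$.}
\]

\begin{theorem}\label{thm:inner}
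For $N\ge4$, we have $\mathcal I_N\subseteq\mathcal I_{4N}\subseteq\COP^2(\E_+)$, and $\mathcal I_N$ is $3/(N-3)$-accurate.
In particular, $\bigcup_{r\ge1}\mathcal I_{4^r}$ contains the interior of $\COP^2(\E_+)$.
\end{theorem}

\begin{proof}
Let $f\in\mathcal I_N$, and let $\lambda\cdot c$ minimize $f$ on $\mathbb{B}$.
Put $D\coloneqq\sum_i\lambda_if(c_i)\ge f_{\min}$.
Apply \eqref{eq:round} and \eqref{eq:h} to $P(\xi)=(f-f_{\min}T)(\xi\cdot c)$.
Since $\Ex\mu=\lambda$, we obtain
\[
\frac3ND\le\Ex f(\mu\cdot c)\le f_{\min}+\frac2N(D-f_{\min}).
\]
Thus $(1-2/N)f_{\min}\ge D/N\ge f_{\min}/N$, and hence $f_{\min}\ge0$.

Because $f$ is now known to be COP, we can apply \eqref{eq:round} and \eqref{eq:h} to $P(\xi)=f(\xi\cdot c)$ for any frame $c$ and any $\lambda\in\Delta$.
This gives
\[
f(\lambda\cdot c)\ge\Bigl(\frac3N-\frac2N\Bigr)\sum_i\lambda_if(c_i)\ge\frac3{4N}\sum_i\lambda_if(c_i),
\]
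so $f\in\mathcal I_{4N}$.

If $f_{\min}\ge3\osc f/(N-3)$, then $f_{\min}\ge(3/N)\max_{\mathbb{B}}f$, and therefore $f\in\mathcal I_N$.
This proves (A1).
The last assertion follows because interior points of the COP cone satisfy $f_{\min}>0$.
\end{proof}

\subsection{Outer-approximation hierarchy}
For any $m\ge2$, define the closed convex cone
\[
\mathcal O_N\coloneqq\{f\in H^m(\E)\mid f(\mu\cdot c)\ge0\text{ for all $\mu\in\delta_N$ and all Jordan frames $c$}\}.
\]
Put $C_2\coloneqq2$, and $C_m\coloneqq m^2(2\eu)^m$ for $m\ge3$.

\begin{theorem}\label{thm:outer}
We have $\COP^m(\E_+)\subseteq\mathcal O_{4N}\subseteq\mathcal O_N$, and $\mathcal O_N$ is $C_m/N$-accurate.
In particular, $\bigcap_r\mathcal O_{4^r}=\COP^m(\E_+)$.
\end{theorem}

\begin{proof}
Only (A2) needs proof.
Let $f\in\mathcal O_N$, let $\lambda\cdot c$ minimize $f$ on $\mathbb{B}$, and put $P(\xi)=(f-f_{\min}T)(\xi\cdot c)$.
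Then $P(\lambda)=0$ and $0\le P\le\osc f$ on $\Delta$.

We claim that \eqref{eq:round} applies with all $h_i=C_m\osc f$.
For $m=2$, this follows from \eqref{eq:h}.
In general, the entries of the symmetric tensor of $P$ are
\[
\frac1{m!}\sum_{S\subseteq\{1,\dots,m\}}(-1)^{m-|S|}P\Bigl(\sum_{k\in S}e_{i_k}\Bigr).
\]
Their absolute values are at most $(2^mm^m/m!)\osc f\le(2\eu)^m\osc f$.
Hence $(\partial_i-\partial_j)^2P\le4m^2(2\eu)^m\osc f$ on $\Delta$, as claimed.
It follows that $0\le\Ex f(\mu\cdot c)\le f_{\min}+(C_m/N)\osc f$.
\end{proof}

For quadratic forms, the bound $2/N$ is twice the guarantee of the full uniform grid.
A slightly larger grid removes this loss.

\begin{proposition}\label{prop:noloss}
Let $m=2$ and $V'\coloneqq\{k^2,\,k(k+1)\mid k\in\N\}=\{0,1,2,4,6,9,\dots\}$.
Define $\delta_N'$ and $\mathcal O_N'$ like $\delta_N$ and $\mathcal O_N$, with $V'$ in place of the squares.
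Then $\mathcal O_N'$ is $1/N$-accurate.
\end{proposition}

\begin{proof}
Take $P$ and $\lambda$ as in the preceding proof, and put $R=\osc f$ and $z=N\lambda$.
It suffices to find a random $Z\in N\delta_N'$ with $\Ex P(Z)\le NR$.

Call coordinate $i$ small if $z_i<1$.
Write the sum of the small coordinates as $n+s$ with $n\in\N$ and $0\le s<1$.
Let $\ell=N-n-s$ be the sum of the other coordinates.
Divide $[0,n+s)$ into consecutive intervals of lengths $z_i$, one for each small $i$.
Choose independent uniform points in $[0,1),\dots,[n-1,n)$ and, if $s>0$, in $[n,n+s)$.
Give the first $n$ points mass $1$ and the last point mass $s$.
Let $z'$ arise from $z$ by replacing each small $z_i$ with the mass falling in its interval.

Then $\Ex z'=z$, and $z'$ is a constant plus a sum of independent nonnegative vectors $U$, one for each chosen point.
Since $P$ is quadratic, $P(z)=0$, and $P(\Ex U)\ge0$, we have
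\[
\Ex P(z')=\sum_U\bigl(\Ex P(U)-P(\Ex U)\bigr)\le(n+s^2)R.
\]
An interval of length less than $1$ receives at most two points.
Hence every small coordinate now lies in $\{0,1,2\}$, except possibly one that equals $s$ or $1+s$.

Consecutive elements $1\le l<u$ of $V'$ satisfy $(\sqrt u-\sqrt l)^2\le(2-\sqrt2)^2<3/8$.
Applying Lemma~\ref{lem:round} to $z'$, with $h_i=2R$, gives
\[
\Ex P(Z)\le R\Bigl(n+s^2+2s(1-s)+\frac34\ell\Bigr)=R\Bigl(N+s(1-s)-\frac\ell4\Bigr).
\]
If $s>0$, then $\ell\neq0$, and so $\ell\ge1$.
Thus $s(1-s)\le\ell/4$ in all cases.
\end{proof}

\subsection{Concise expression}
\begin{proposition}\label{prop:concise}
Each of $\mathcal I_N$ and $\mathcal O_N$ is described by at most $\nu_N$ orbits.
In the setting of Example~\ref{ex:soc}, each is described by at most $\nu_N$ semidefinite constraints of size $n_2$.
\end{proposition}

\begin{proof}
The set $\delta_N$ is invariant under all permutations, so it suffices to use adapted frames.
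Let $L_{c,\mu}(f)\ge0$ be the inequality belonging to $c$ and $\mu$.
We have $L_{c,\mu}(f\circ g)=L_{gc,\mu}(f)$, so the inequalities with a fixed $\mu$ form one orbit.
Reordering an adapted frame by $\gamma\in\Gamma$ gives another adapted frame.
Hence $\mu$ and $\gamma\mu$ give the same orbit.
The second assertion follows from Example~\ref{ex:soc}.
\end{proof}

\section{Lower bound on the number of orbits}\label{sec:lower}
The aim of this section is the following converse to Sect.~\ref{sec:grid}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ such that, for every Euclidean Jordan algebra, every decomposition~\eqref{eq:decomp}, every $m\ge2$, and every $N\ge1$,
\[
\nu^*(C_m/N)\le\nu_N\le\nu^*(c_0/N).
\]
\end{theorem}

The first inequality follows from Theorem~\ref{thm:outer} and Proposition~\ref{prop:concise}.
For the second, we show that an accurate description yields coverings of certain faces of $\Delta$.
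We then select a face that requires as many balls as the grid has orbits.

\subsection{From inequalities to coverings}
Given integers $1\le a_j\le q_j$ and $1\le b_j\le p_j$, let $F(a,b)$ be the face of $\Delta$ supported on
\[
S\coloneqq\{(j,s,i)\mid s\le a_j,\ i\le b_j\}.
\]
Put
\begin{equation}\label{eq:dPi}
d\coloneqq|S|=\sum_ja_jb_j,\qquad \Pi\coloneqq\prod_j\bigl(a_jb_j^{b_j}\bigr)^{a_j}.
\end{equation}

\begin{lemma}\label{lem:cover}
Let $\eps\le1/2$ and $\nu=\nu^*(\eps)$.
Then $F(a,b)$ is covered by at most $\nu\Pi$ balls of radius $\sqrt{44\eps}$.
If $d\ge2$, then
\begin{equation}\label{eq:volume}
\nu^*(\eps)\ge\frac{(800\,\eps d)^{-(d-1)/2}}{\Pi}.
\end{equation}
\end{lemma}

\begin{proof}
Let $L_1,\dots,L_\nu$ describe an $\eps$-accurate cone $\mathcal K$.
By (A1), $T$ is an interior point of $\mathcal K$, so we may normalize $L_t(T)=1$.
Let $\mathcal L$ be the compact set of all functionals $f\mapsto L_t(f\circ g)$.
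Apply (A1) to $f-(f_{\min}-\eps\osc f)T$, and (A2) to $f-(\min_{L\in\mathcal L}L(f))T$.
This gives
\begin{equation}\label{eq:sandwich}
\Bigl|\min_{L\in\mathcal L}L(f)-f_{\min}\Bigr|\le\eps\osc f\qquad\text{for all }f\in H^m(\E).
\end{equation}

Define the \emph{mean} $z_L\in\E$ of $L\in\mathcal L$ by
\[
\langle y,z_L\rangle=L\bigl(x\mapsto\langle y,x\rangle(\tr x)^{m-1}\bigr)\qquad(y\in\E).
\]
For $\|y\|=1$, inequality \eqref{eq:sandwich} gives $\langle y,z_L\rangle\ge-1-2\eps$.
Hence $\|z_L\|\le2$.
Consider the forms
\begin{equation}\label{eq:Q}
Q_y(x)\coloneqq\|x-(\tr x)y\|^2(\tr x)^{m-2}.
\end{equation}
Expanding the square shows that $L(Q_y)=L(Q_{z_L})+\|y-z_L\|^2$.
Since $0\le Q_{z_L}\le9$ on $\mathbb{B}$, we have $L(Q_{z_L})\ge-9\eps$.
If $y\in\mathbb{B}$, then $Q_y$ has minimum $0$ and maximum at most $2$ on $\mathbb{B}$.
Thus some $L\in\mathcal L$ has $L(Q_y)\le2\eps$, and consequently
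\begin{equation}\label{eq:mean}
\|y-z_L\|^2\le11\eps .
\end{equation}

The mean of $f\mapsto L_t(f\circ g)$ is $gz_{L_t}$.
Let $\zeta_t\in\R^{\rk}$ list the eigenvalues of $z_{L_t}$ with respect to an adapted frame.
For $\lambda\in\Delta$, use \eqref{eq:mean} with $y=\lambda\cdot c$ and $c$ adapted, and apply Theorem~\ref{thm:HW} in each simple factor.
We find $t$ and $\gamma\in\Gamma$ with
\[
\|\lambda-\gamma\zeta_t\|^2\le11\eps .
\]
For each $t$ that occurs for some point of $F(a,b)$, fix one such point $\lambda^t\in F(a,b)$.
By the triangle inequality, every $\lambda\in F(a,b)$ satisfies $\|\lambda-\gamma\lambda^t\|^2\le44\eps$ for some $t$ and some $\gamma\in\Gamma$.

We may assume here that $\gamma$ maps $S$ onto itself.
Indeed, the restriction of $\gamma$ to $S\cap\gamma^{-1}S$ is a partial bijection of $S$ that respects rows and classes.
All rows of $S$ in one class have the same length.
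We can therefore extend this partial bijection, first to the remaining rows and then within each row, to a permutation $\gamma'$ of $S$ that respects rows and classes.
Both $\lambda$ and $\lambda^t$ are nonnegative and supported on $S$.
Hence $\langle\lambda,\gamma'\lambda^t\rangle\ge\langle\lambda,\gamma\lambda^t\rangle$, and the distance does not increase.
There are $\prod_ja_j!\,(b_j!)^{a_j}\le\Pi$ such permutations $\gamma'$.
This proves the covering statement.

Put $D=d-1$.
Deleting one coordinate maps $F(a,b)$ onto a simplex in $\R^D$ of volume $1/D!\ge D^{-D}$, and it does not increase distances.
Thus $\nu\Pi\,(88\pi\eu\eps/D)^{D/2}\ge D^{-D}$.
Since $88\pi\eu<800$, this implies \eqref{eq:volume}.
\end{proof}

\subsection{Counting the orbits of the grid}
Let $W(M)$ be the number of $\Gamma$-orbits of vectors $y\in\N^{\rk}$ with $\|y\|^2\le M$.
For an integer $\theta\ge2$, set
\begin{equation}\label{eq:shape}
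b_j\coloneqq\min\{p_j,\theta\},\qquad w_j\coloneqq\Bigl(\frac{\eu^5\theta}{b_j}\Bigr)^{b_j},\qquad a_j\coloneqq\min\{q_j,\lceil w_j\rceil\},
\end{equation}
and define $d=d(\theta)$ and $\Pi$ by \eqref{eq:dPi}.
Note that $w_j\ge\eu^{5b_j}\theta/b_j\ge\theta$.

\begin{lemma}\label{lem:count}
For all integers $\theta\ge2$ and $M,N\ge1$,
\begin{align}
W(M)&\le\eu^{M/\theta^2}\min\Bigl\{\frac{(\eu^7\theta)^d}{\Pi},\ \exp\sum_jw_j\Bigr\},\label{eq:W}\\
\theta\,\nu_N&\le\min\{\rk,N+\theta^2\}\;W(N+\theta^2).\label{eq:mark}
\end{align}
\end{lemma}

\begin{proof}
Let $\Omega$ be a countable set with weights $\tau_\omega\in(0,1)$, and give a multiset the product of the weights of its elements.
Put $\sigma\coloneqq\sum_{l\ge1}l^{-1}\sum_\omega\tau_\omega^l$.
For $0<u\le1$, the total weight of the multisets with at most $n$ elements is at most
\begin{equation}\label{eq:gf}
u^{-n}\prod_\omega(1-u\tau_\omega)^{-1}\le u^{-n}\eu^{u\sigma}.
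\end{equation}
We fix a class, drop the index $j$, and use \eqref{eq:gf} twice.

First, let $\Omega$ be the set of positive integers with $\tau_k=\eu^{-k^2/\theta^2}$.
Comparison with an integral gives $\sum_k\tau_k^l\le\theta\sqrt\pi/(2\sqrt l)$, so $\sigma\le3\theta$.
Take $u=b/\theta$, and note that $b=p$ or $u=1$.
The total weight $X$ of the multisets with at most $p-1$ elements therefore satisfies
\[
X\le(\theta/b)^{b-1}\eu^{3b}.
\]

Second, let $\Omega$ consist of the nonempty multisets of at most $p$ positive integers, with the weights just defined.
Splitting off the largest element shows that $\sum_\omega\tau_\omega^l\le X\sum_{k\ge1}\eu^{-lk^2/\theta^2}$.
Hence
\[
\sigma\le3\theta X\le3b(\eu^3\theta/b)^b\le w.
\]
Let $Y$ be the total weight of the multisets of at most $q$ elements of $\Omega$.
The choice $u=1$ gives $Y\le\eu^w$.
If $q\le w$, then $a=q$, and the choice $u=a/w$ gives $Y\le(\eu w/a)^a$.
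If $q>w$, then $w\le a\le2w$, and $Y\le\eu^a\le(2\eu w/a)^a$.
In both cases,
\[
Y\le\Bigl(\frac{2\eu w}a\Bigr)^a\le\frac{(\eu^7\theta)^{ab}}{(ab^b)^a}.
\]

A $\Gamma$-orbit in $\N^{\rk}$ amounts to one such multiset of multisets for each class, and the product of their weights is $\eu^{-\|y\|^2/\theta^2}$.
Therefore $W(M)\eu^{-M/\theta^2}\le\prod_jY_j$, which proves \eqref{eq:W}.

For \eqref{eq:mark}, choose in each orbit of $\delta_N$ a point $\alpha/N$ and an index $i$ such that all entries of $\alpha$ other than $\alpha_i$ are squares.
For $k\in\{1,\dots,\theta\}$, put $y_i=k$ and $y_l=\sqrt{\alpha_l}$ for $l\ne i$.
Then $\|y\|^2\le N+\theta^2$.
The $\Gamma$-orbit of the pair $(y,i)$ determines both $k$ and the orbit of $\alpha$, because $|\alpha|=N$.
Since $y_i>0$, each orbit of vectors $y$ accounts for at most $\min\{\rk,N+\theta^2\}$ orbits of such pairs.
\end{proof}

\subsection{Proof of the lower bound}
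\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eps=c_0/N$ and $\nu=\nu^*(\eps)$, where $c_0\le1/704$ will be fixed below.
If $\rk=1$, then $\nu_N=1$, and $\nu\ge1$ because (A2) excludes $-T$.
Assume $\rk\ge2$.

\smallskip\noindent
\emph{Case 1: $J\le10^6N$.}
Let $\theta\ge2$ be the least integer with $\theta^2d(\theta)\ge N$.
Passing from $\theta$ to $\theta+1$ multiplies $b_j$ by at most $3/2$, $w_j$ by at most $\eu^5$, and $a_j$ by at most $149$.
It thus multiplies $\theta^2d(\theta)$ by at most $600$.
Moreover, $4d(2)\le8\lceil\eu^{10}\rceil J\le2\cdot10^5J$.
Whether $\theta=2$ or $\theta\ge3$, we conclude that
\begin{equation}\label{eq:theta}
N\le\theta^2d\le KN,\qquad K\coloneqq2\cdot10^{11}.
\end{equation}

If some $b_j<p_j$ or some $a_j<q_j$, then $d\ge\theta$ by \eqref{eq:shape}.
Otherwise $d=\rk$.
In either case $d\ge2$.
Since $N+\theta^2\le\theta^2(d+1)$, we also have in either case
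\[
\min\{\rk,N+\theta^2\}\le d^2(d+1)\le\eu^{3d}.
\]
Lemma~\ref{lem:count} now gives
\[
\nu_N\le\frac{\eu^{3d}\,\eu^{d+1}\,\eu^{7d}\,\theta^{d-1}}{\Pi}\le\frac{(\eu^{24}\theta)^{d-1}}{\Pi}.
\]
By \eqref{eq:theta}, $\eps d\le c_0K/\theta^2$.
Hence \eqref{eq:volume}, applied to the same $a$ and $b$, gives
\[
\nu\ge\frac1\Pi\Bigl(\frac{\theta}{\sqrt{800c_0K}}\Bigr)^{d-1}.
\]
With $c_0\coloneqq\eu^{-48}/(800K)$, we obtain $\nu\ge\nu_N$.

\smallskip\noindent
\emph{Case 2: $J>10^6N$.}
Within one class, there are at most $3^n$ orbits of nonnegative integer vectors with sum $n$.
Indeed, such an orbit can be written as a line of $n$ dots in which each gap is left empty, ends an entry, or ends a row.
Distributing $N$ among the classes gives, whenever $J\ge N$,
\begin{equation}\label{eq:manyupper}
\nu_N\le3^N\binom{J+N-1}{N}\le\Bigl(\frac{6\eu J}N\Bigr)^N.
\end{equation}

Apply Lemma~\ref{lem:cover} with all $a_j=b_j=1$.
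It covers the standard simplex in $\R^J$ by $\nu$ balls of radius $\sqrt{44\eps}$.
For each $A\subseteq\{1,\dots,J\}$ with $2N$ elements, consider the uniform distribution on $A$.
If the distributions for $A$ and $A'$ lie in the same ball, then $2|A\setminus A'|/(2N)^2\le176\eps$.
This implies $|A\setminus A'|\le352c_0N\le N/2$.
One ball therefore contains at most $4^N(2\eu J/N)^{N/2}$ of these points.
There are at least $(J/(2N))^{2N}$ points in all, so
\begin{equation}\label{eq:manylower}
\nu\ge\Bigl(\frac{(J/N)^{3/2}}{16\sqrt{2\eu}}\Bigr)^N\ge\Bigl(\frac{6\eu J}N\Bigr)^N,
\end{equation}
where we used $\sqrt{J/N}>1000>96\eu\sqrt{2\eu}$.
Together with \eqref{eq:manyupper}, this gives $\nu\ge\nu_N$.
\end{proof}

\section{Comparison with other approximation hierarchies}\label{sec:compare}
\subsection{Growth of the optimal number of orbits}
The asymptotic statements below hold as $\eps\to0$.
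The implied constants depend only on $m$ and on the parameters declared fixed.

\begin{corollary}\label{cor:growth}
Fix $m\ge2$.
\begin{enumerate}
\item[(i)] If $\E$ is simple and $\rk\ge\eps^{-1/3}$, then $\log\nu^*(\eps)=\Theta(\eps^{-1/3})$.
\item[(ii)] Let $\E$ be the product of $q\ge\eps^{-p/(p+2)}$ copies of a simple algebra of fixed rank $p$, and let $G=\Aut(\E)$.
Then $\log\nu^*(\eps)=\Theta(\eps^{-p/(p+2)})$.
\item[(iii)] If $\rk\ge2$ is fixed, then $\nu^*(\eps)=\Theta(\eps^{-(\rk-1)/2})$.
\item[(iv)] If $J\ge C/\eps$ for a sufficiently large $C=C(m)$, then $\log\nu^*(\eps)=\Theta(\eps^{-1}\log(\eps J))$.
\end{enumerate}
The upper bounds are attained by $\mathcal O_N$ and, for $m=2$, by $\mathcal I_N$, with $N=O(1/\eps)$.
\end{corollary}

\begin{proof}
For the upper bounds, take $N=\Theta(1/\eps)$ as in Theorems~\ref{thm:inner} and~\ref{thm:outer}.

In (ii), we have $J=1$.
Choose $\theta=1+\lceil N^{1/(p+2)}\rceil$.
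Then $w_1=O(\theta^p)$, and Lemma~\ref{lem:count} gives
\[
\log\nu_N=O(\log N+N/\theta^2+\theta^p)=O(N^{p/(p+2)}).
\]
For the lower bound, use \eqref{eq:volume} with $b_1=p$ and $a_1=a\coloneqq\lfloor\eta\eps^{-p/(p+2)}\rfloor$, where $0<\eta\le1$.
This yields
\[
\nu^*(\eps)\ge(800\eps ap)^{1/2}\Bigl((800p^3\eps)^{-p/2}a^{-(p+2)/2}\Bigr)^a\ge\sqrt\eps\,2^a
\]
when $\eta$ is small enough in terms of $p$.

In (i), $\Gamma$ is the full symmetric group, as it is in (ii) with $p=1$.
The upper bound is therefore the same.
The lower bound follows from the same calculation with $a_1=1$ and $b_1=\lfloor\eta\eps^{-1/3}\rfloor$.

For (iii), use $|\delta_N|\le\rk\,(\sqrt N+1)^{\rk-1}$, and apply \eqref{eq:volume} to $F(a,b)=\Delta$.
For (iv), use \eqref{eq:manyupper}, and apply \eqref{eq:manylower} with $N=\lfloor c_0/\eps\rfloor$.
\end{proof}

In Example~\ref{ex:soc}, we have $J=n_1+1$.
Part (iv) shows that, for fixed small $\eps$ and growing $n_1$, every description by orbits needs $n_1^{\Omega(1/\eps)}$ constraints.
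Thus no choice of grid or polyhedral hierarchy removes the sensitivity to $n_1$ observed in~\cite{NN2024}.

\subsection{The dP- and \Yil-type hierarchies}
Let $m=2$, and put $N=r+2$ for the depth $r$.
The dP-type cone of~\cite{NN2024} is defined by
\[
f(\alpha\cdot c)\ge\sum_i\alpha_if(c_i)\qquad(\alpha\in\N^{\rk},\ |\alpha|=N).
\]
Indeed, the difference of the two sides is a positive multiple of the coefficient of $\xi^\alpha$ in $(\sum_i\xi_i)^rf(\xi\cdot c)$.
The \Yil-type cone is defined by $f(\alpha\cdot c)\ge0$ for $2\le|\alpha|\le N$.
In both cases, $c$ ranges over all Jordan frames.

\begin{proposition}\label{prop:uniform}
Choose the depth so that the cone in question is $\eps$-accurate.
\begin{enumerate}
\item[(i)] If $\E$ is simple and $\rk\ge1/\eps$, both descriptions contain $\exp\Omega(\eps^{-1/2})$ distinct orbits.
\item[(ii)] If $\E$ and $G$ are as in Corollary~\ref{cor:growth}(ii) and $q\ge1/\eps$, both contain $\exp\Omega(\eps^{-p/(p+1)})$ distinct orbits.
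\item[(iii)] If $\rk\ge2$ is fixed, the dP-type description contains $\Omega(\eps^{-(\rk-1)})$ distinct orbits.
\end{enumerate}
\end{proposition}

\begin{proof}
We first bound the depth.
Fix a frame $c$ and let $f(x)=(2\langle c_1,x\rangle-\tr x)^2$.
This form has $f_{\min}=0$ and $\osc f=1$.
By (A1), $f+\eps T$ lies in the dP-type cone.
The inequality for $\alpha=(\lceil N/2\rceil,\lfloor N/2\rfloor,0,\dots,0)$ gives $1+\eps N^2\ge N+\eps N$.
Hence $N\ge1/\eps$.

The form $\|x\|^2-(\tr x)^2/N$ lies in the \Yil-type cone, since every tested element has at most $N$ nonzero eigenvalues.
Its minimum on $\mathbb{B}$ is $1/\rk-1/N$, and its oscillation is less than $1$.
If $\rk\ge1/\eps$, then (A2) gives $N\ge1/(2\eps)$.

In both descriptions, the normalized inequality belonging to $(\alpha,c)$ with $|\alpha|=N$ has mean $(\alpha\cdot c)/N$, in the sense of the proof of Lemma~\ref{lem:cover}.
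Different $\Gamma$-orbits of such $\alpha$ therefore give different orbits of inequalities.
For fixed rank, there are $\Omega(N^{\rk-1})$ of them, which proves (iii).

For (ii), let $n=\lfloor(4p\eps)^{-1/(p+1)}\rfloor$.
The number of multisets of $p$ integers from $\{1,\dots,n\}$ lies between $n^p/p!$ and $n^p$.
Place any subfamily of them in distinct rows.
The sum of these entries is at most $pn^{p+1}\le N/2$.
Put the remainder into a single entry of one further row.
For small $\eps$, there are enough rows and this entry exceeds $n$.
We obtain at least $2^{n^p/p!}$ different orbits.
The case $p=1$ has the same group $\Gamma$ as (i), and so proves (i) as well.
\end{proof}

\begin{table}[t]
\centering
\caption{Number of orbits at accuracy $\eps$ for $m=2$ and $G=\Aut(\E)$. The last row holds for every decomposition~\eqref{eq:decomp}.}
\label{tab:compare}
\smallskip
\small
\renewcommand{\arraystretch}{1.3}
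\begin{tabular}{lll}
\hline
Algebra & Optimum (grid of squares) & Uniform grid\\
\hline
Simple, $\rk\ge1/\eps$ & $\exp\Theta(\eps^{-1/3})$ & $\exp\Omega(\eps^{-1/2})$\\
$q\ge1/\eps$ copies, fixed rank $p$ each & $\exp\Theta(\eps^{-p/(p+2)})$ & $\exp\Omega(\eps^{-p/(p+1)})$\\
Fixed $\rk\ge2$ & $\Theta(\eps^{-(\rk-1)/2})$ & $\Omega(\eps^{-(\rk-1)})$ (dP-type)\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:compare} collects these results.
For simple algebras, the \Yil-type description can even be thinned without changing its rank-independent guarantee.
That guarantee is $1/N$, as the form $\|x\|^2-(\tr x)^2/N$ shows when $\rk\to\infty$.
By Proposition~\ref{prop:noloss}, the subgrid $\delta_N'$ already attains it.
The $k$th positive element of $V'$ is at least $k^2/4$, and the exceptional entry is determined by the others.
Hence $\delta_N'$ has at most $W(4N)=\exp O(N^{1/3})$ orbits.

\subsection{Usual copositive cones in fewer variables}
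The characterization in~\cite[Sect.~4]{NN2024} uses the usual COP cone in $\rk$ variables.
We finally determine the cost of using only $k$ variables.
Let $\mathcal O^{[k]}$ consist of the $f\in H^m(\E)$ such that $\xi\mapsto f(\xi_1d_1+\dots+\xi_kd_k)$ is nonnegative on $\R_+^k$ for all mutually orthogonal idempotents $d_1,\dots,d_k$.
These idempotents need not be primitive or nonzero.
Equivalently, $f$ is nonnegative at all elements of $\E_+$ with at most $k$ distinct nonzero eigenvalues.

\begin{theorem}\label{thm:distinct}
For every $\E$, $m\ge2$, and $k\ge1$, the cone $\mathcal O^{[k]}$ is $3C_m/k^3$-accurate.
If $\rk\ge2k$, it is not $\eps$-accurate for any $\eps<1/(72k^3)$.
\end{theorem}

\begin{proof}
Let $N=1^2+\dots+k^2\ge k^3/3$.
If a point of $N\delta_N$ had $k+1$ distinct nonzero entries, then $k$ of them would be distinct positive squares, and its sum would exceed $N$.
Hence $\COP^m(\E_+)\subseteq\mathcal O^{[k]}\subseteq\mathcal O_N$, and Theorem~\ref{thm:outer} gives the first assertion.

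For the second, put $h=1/(k(2k+1))$.
Choose $y\in\mathbb{B}$ with nonzero eigenvalues $\lambda_i=(2k+1-i)h$ for $i=1,\dots,2k$.
Let $x\in\mathbb{B}$ have at most $k$ distinct nonzero eigenvalues, and let $\mu_1\ge\dots\ge\mu_{2k}$ be its $2k$ largest eigenvalues.
Append $\lambda_{2k+1}=\mu_{2k+1}=0$ to both lists.
Then $\mu_i=\mu_{i+1}$ for at least $k$ indices $i\le2k$.
For each such $i$,
\[
(\lambda_i-\mu_i)^2+(\lambda_{i+1}-\mu_{i+1})^2\ge h^2/2 .
\]
Each term occurs in at most two of these inequalities.
By Theorem~\ref{thm:HW},
\[
\|x-y\|^2\ge\frac{kh^2}4\ge\frac1{36k^3}.
\]
Thus $f=Q_y-T/(36k^3)$, with $Q_y$ as in \eqref{eq:Q}, belongs to $\mathcal O^{[k]}$.
It has $f_{\min}=-1/(36k^3)$ and $\osc f\le2$, so (A2) forces $\eps\ge1/(72k^3)$.
\end{proof}

\section{Conclusion and future works}\label{sec:conclusion}
We determined how far the number of constraints in the Jordan-frame hierarchies of~\cite{NN2024} can be reduced.
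For every symmetric cone and every fixed degree $m\ge2$, the grid of squares has the fewest orbits of linear inequalities, up to a constant factor in the accuracy.
For irreducible cones of large rank, it lowers the logarithm of this number from order at least $\eps^{-1/2}$ to the optimal order $\eps^{-1/3}$.

The result has three limitations.
First, it counts orbits and does not measure the cost of imposing one.
An orbit is a small semidefinite constraint in Example~\ref{ex:soc}.
Over the semidefinite cone, however, the orbit with eigenvalues $(1,0,\dots,0)$ already expresses the nonnegativity of a quartic form when $m=2$.
Second, the lower bound does not cover descriptions in which auxiliary variables couple different constraints, such as sum-of-squares hierarchies, or grids adapted to a single objective.
Third, the constant $c_0$ obtained here is very small, and we have not tested the hierarchies numerically.

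It remains open whether $\eps^{1/3}\log\nu^*(\eps)$ converges for simple algebras of large rank, and what the best constant in Theorem~\ref{thm:distinct} is.
It would also be useful to know whether Theorem~\ref{thm:main} holds over the nonnegative orthant for an arbitrary permutation group.

\end{document}
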